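\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sc}{\mathcal{S}^{\complement}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\varepsilon}
\newcommand{\oh}{\overline{h}}
\newcommand{\uh}{\underline{h}}
\newcommand{\ROP}{\mathcal{R}_{\mathrm{OP}}}
\newcommand{\RIT}{\mathcal{R}_{\mathrm{IT}}}
\allowdisplaybreaks

\title{Exact Rate--Complexity Tradeoffs for Distributed Source Coding and
Constrained-Random-Number Generation with Black-Box Source Models}
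\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Constrained-random-number generators attain the limits of distributed coding of
general sources when computation is free. We determine what is attainable at block
length $n$ with about $n^\kappa$ queries to the next-symbol probabilities of a
finite-alphabet source, for every $\kappa\geq1$. For any number of encoders and any
class of sources closed under causal shifts of the symbols, we give a general formula
for the lossless rate--complexity region, where only the decoder can query the source
model and the error is polynomially small. Tree hashing with beam search is optimal
among all codes. For such classes defined by a constraint on the next-symbol
distribution, the region is the Slepian--Wolf region with worst-case R\'enyi entropies
of order $\kappa/(\kappa+1)$, and the largest rate of a constrained-random-number
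generator is the worst-case R\'enyi entropy of order $\kappa/(\kappa-1)$. Both results
have strong converses, and the first extends to Hamming distortion.
\end{abstract}

\section{Introduction}

Muramatsu \cite{M24} characterized the rate-distortion region of the distributed coding
problem of Jana and Blahut \cite{JB08} for arbitrary general sources. In that code,
Encoder $i$ draws an auxiliary sequence $W_i^n$ conditioned on a prescribed hash value
of rate $r_i$, and sends a second hash of rate $R_i$. The device that makes the draw is
a constrained-random-number generator \cite{M14}. The code works when
\begin{equation}
 r_i<\underline H(\boldsymbol W_i|\boldsymbol X_i),\qquad
 \sum_{i\in\cS}[r_i+R_i]>
 \overline H(\boldsymbol W_{\cS}|\boldsymbol W_{\Sc},\boldsymbol Y)
 \label{eq:M}
\end{equation}
for all encoders $i$ and all non-empty sets $\cS$ of encoders, where $\underline H$ and
$\overline H$ are spectral entropy rates. Efficient approximations are offered in
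\cite{M24} only for memoryless sources, although the same paper observes that
memoryless auxiliary sequences can be sub-optimal. What can be done efficiently in the
presence of memory, by this code or by any other?

For one source whose law is known at both ends, arithmetic coding gives the answer. It
asks $n$ times for the distribution of the next symbol given the past, and it reaches
the entropy whatever the memory is. We give a distributed code the same black-box
interface and allow $n^{\kappa+\e}$ queries, with $\e>0$ arbitrarily small. For finite
alphabets we obtain the following results.
\begin{itemize}
\item Theorem~\ref{thm:general} determines the lossless rate--complexity region of
every class of general sources closed under causal shifts. The encoders know only the
class, and the error is polynomially small. One construction attains the whole region.
\item Theorem~\ref{thm:renyi} gives a single-letter region, with a strong converse,
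when the class consists of all sources whose next-symbol distributions lie in a given
translation-closed set. The second entropy in (\ref{eq:M}) becomes a R\'enyi entropy of
order $\kappa/(\kappa+1)$. The region under Hamming distortion is also determined. As a
consequence, for binary additive noise known through a black-box model, the
computational cutoff rate limits \emph{every} channel code with near-linear decoding
complexity (Example~\ref{ex:cutoff}).
\item Theorem~\ref{thm:crng} determines the rate of constrained-random-number generators
for the same kind of class, again with a strong converse. The first entropy in
(\ref{eq:M}) becomes a R\'enyi entropy of order $\kappa/(\kappa-1)$.
\item Theorem~\ref{thm:lossy} combines the two algorithms into a polynomial-time version
of the code of \cite{M24}, for sources and test channels with memory whose next-symbol
distributions can be queried and obey R\'enyi entropy bounds. This is an achievability
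result only.
\end{itemize}

The converses count queries. They permit arbitrary hash functions and unlimited
computation between queries, and they use no complexity assumption. They do not apply to
algorithms that exploit the internal structure of a model.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:region} states
Theorems~\ref{thm:general}--\ref{thm:crng} and relates them to earlier work, and
Section~\ref{sec:converse} proves the converses. Section~\ref{sec:code} describes the
algorithms, which Section~\ref{sec:ach} analyzes.

\section{Definitions and Notations}
\label{sec:def}

Logarithms have base $2$, $\chi$ is the indicator function, and
$z^{\pm}\equiv\max\{\pm z,0\}$. The encoders are indexed by $\I\equiv\{1,\ldots,k\}$,
and $\cS$ denotes a non-empty subset of $\I$. The alphabets $\X_i$ and $\Y$ are fixed
finite sets, identified with cyclic groups. We assume $|\X_i|\geq2$, while $\Y$ may be a
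singleton. Put $\V\equiv\X_1\times\cdots\times\X_k\times\Y$ and write
$v^t=(x_{\I}^t,y^t)$ for a string in $\V^t$. Throughout, $n$ is large and
\[
 L\equiv\lceil(\log n)^2\rceil,\qquad \lambda\equiv\lceil(\log n)^{3/2}\rceil .
\]
A quantity is \emph{negligible} if it decays faster than every power of $n$.

A \emph{model} $\mu$ is a family of distributions $\mu(\cdot|v^t)$ on $\V$, one for each
string $v^t$ with $0\leq t<n$. It defines probabilities $\mu(v^t)$ by the chain rule.
Every distribution on $\V^n$ has a model. A \emph{query} submits any string $v^t$ and
receives $\mu(\cdot|v^t)$. In statements about running time, a query and an arithmetic
operation on probabilities have unit cost.

A \emph{causal shift} is a map $u^n\mapsto v^n$ of the form $v_{t+1}=u_{t+1}+\pi(u^t)$,
where $\pi$ is any $\V$-valued function of strings. It is a bijection on strings of each
length, and it carries $\mu$ to the model
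\[
 \mu^\pi(b+\pi(u^t)\,|\,v^t)\equiv\mu(b|u^t).
\]
It only renames the next symbol, so it preserves the distribution of the ideal code
length $-\log\mu(V^n)$. A class $\cP=\{\cP_n\}_{n\geq1}$ of models is \emph{invariant}
if each $\cP_n$ is closed under causal shifts. The shifts of any general source form an
invariant class. Another example is $\cP(\Pi)$, the class of all models whose
distributions $\mu(\cdot|v^t)$ belong to $\Pi$. Here and below, $\Pi$ is a non-empty set
of distributions closed under translations of the alphabet.

The conditional R\'enyi entropy \cite{Ar77} under a distribution $P$ is
\[
 H_\alpha(A|B)\equiv\frac{\alpha}{1-\alpha}
 \log\sum_b\Bigl[\sum_aP(a,b)^\alpha\Bigr]^{1/\alpha}.
\]
We write $H_\alpha(P)$ when $B$ is constant, and $H_\infty(P)\equiv-\log\max_aP(a)$. For
$\kappa\geq1$, let
\[
 \oh_\kappa(\cS)\equiv\sup_{P\in\Pi}H_{\kappa/(\kappa+1)}(X_{\cS}|X_{\Sc},Y),
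 \qquad
 \uh_\kappa\equiv\inf_{P\in\Pi}H_{\kappa/(\kappa-1)}(P).
\]

\section{Definition of Rate--Complexity Region}
\label{sec:region}

The source $V^n=(X_{\I}^n,Y^n)$ follows a model $\mu\in\cP_n$. A \emph{code} may use
shared randomness $\Omega$, independent of the source. Encoder $i$ sends
$M_i=\varphi_i(X_i^n,\Omega)\in\M_i$. The decoder receives $(M_{\I},Y^n,\Omega)$, makes
at most $T$ adaptive queries to $\mu$, and outputs $\widehat X^n_{\I}$. The code may
depend on $\cP_n$ but not on $\mu$; Remark~\ref{rem:known} treats a known source.

\begin{df}
Let $R_i\geq0$ and $\kappa\geq1$. An \emph{$\e$-code} for $(R_{\I},\kappa)$ is a code
with $\log|\M_i|\leq n[R_i+\e]$ for all $i$ and $T\leq n^{\kappa+\e}$. The pair belongs
to $\ROP$ if for every $\e>0$ there is $\delta>0$ such that, for all large $n$, some
$\e$-code satisfies $\Pr(\widehat X_{\I}^n\neq X_{\I}^n)\leq n^{-\delta}$ for all
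$\mu\in\cP_n$.
\end{df}

The next region is defined by the source probabilities alone. A \emph{window} is a tuple
$\sigma=(s_1,\ldots,s_k;t)$ of integers with $1\leq t\leq n$ and
$(t-L)^+\leq s_i\leq t$. Define
\[
 v_\sigma\equiv(x_1^{s_1},\ldots,x_k^{s_k},y^t),\qquad
 G_\sigma(v^t)\equiv
 \bigl|\{u^t:\ u_\sigma=v_\sigma,\ \mu(u^t)\geq\mu(v^t)\}\bigr|.
\]
Thus $G_\sigma$ is the likelihood rank of $v^t$ among the completions of $v_\sigma$. For
any functions $F_1,\ldots,F_k$ of time, we write
\[
 F(\sigma)\equiv\sum_{i\in\I}[F_i(t)-F_i(s_i)].
\]
A \emph{schedule} is a function on $\{0,\ldots,n\}$ that starts at $0$ and has
increments in $[0,L]$. The \emph{load} of schedules $\Gamma_1,\ldots,\Gamma_k$ is the
random variable
\[
 \Lambda\equiv\sum_\sigma G_\sigma(V^t)\,2^{-\Gamma(\sigma)}.
\]

\begin{df}
The pair $(R_{\I},\kappa)$ belongs to $\RIT$ if for every $\e>0$ there is $\delta>0$
such that, for all large $n$, some schedules with $\Gamma_i(n)\leq n[R_i+\e]$ satisfy
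$\Pr(\Lambda>n^{\kappa+\e})\leq n^{-\delta}$ for all $\mu\in\cP_n$.
\end{df}

\begin{thm}
\label{thm:general}
For every invariant class, $\ROP=\RIT$. Each point of the region is attained by codes
whose total running time, and not only whose number of queries, is at most
$n^{\kappa+\e}$.
\end{thm}

Without a bound on complexity, the general Slepian--Wolf region \cite{SW73,MK95} only
requires the total rates to cover the total uncertainty. By Theorem~\ref{thm:general}, a
polynomial query budget forces every code to spread its rate over time in advance. The
decoder then pays exponentially for each local shortfall.

To state the single-letter result, let $q_i\equiv|\X_i|$ and let $h$ be the binary
entropy. Put $\Phi_i(D)\equiv\log q_i-h(D)-D\log(q_i-1)$ for $0\leq D\leq1-1/q_i$, and
$\Phi_i(D)\equiv0$ for larger $D$. Define the continuous function
$\phi_i(\theta,D)\equiv[1-\theta]\Phi_i(D/[1-\theta])$, with $\phi_i(1,D)\equiv0$.

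\begin{thm}
\label{thm:renyi}
Let $\cP=\cP(\Pi)$ and $\kappa\geq1$.
\begin{enumerate}
\item[(a)] $(R_{\I},\kappa)\in\ROP$ if and only if
$\sum_{i\in\cS}R_i\geq\oh_\kappa(\cS)$ for all $\cS$.
\item[(b)] Let $D_i\geq0$. Say that an $\e$-code \emph{succeeds} if, for every $i$,
$\widehat X_i^n$ and $X_i^n$ differ in at most $n[D_i+\e]$ places. Suppose that some
$\theta\in[0,1]$ satisfies
\begin{equation}
 \sum_{i\in\cS}R_i\geq\theta\,\oh_\kappa(\cS)+\sum_{i\in\cS}\phi_i(\theta,D_i)
 \quad\text{for all }\cS .
 \label{eq:rd}
\end{equation}
Then for every $\e>0$ there are $\e$-codes whose success probability tends to $1$
uniformly on $\cP_n$. If no $\theta$ satisfies (\ref{eq:rd}), there are $\e>0$ and
distributions on $\cP_n$ under which the average success probability tends to $0$,
uniformly over all $\e$-codes.
\end{enumerate}
\end{thm}

Since $\oh_\kappa(\cS)\leq\sum_{i\in\cS}\log q_i$, condition (\ref{eq:rd}) with all
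$D_i=0$ holds for some $\theta$ exactly when the condition in (a) holds. So (b) contains
a strong converse to (a), which survives a small fraction of symbol errors.

We turn to the generator. Here the models and $\Pi$ are defined on a single finite cyclic
alphabet $\W$ with $|\W|\geq2$.

\begin{df}
A \emph{generator of rate $r$} consists of a hash $f(\cdot,\Omega):\W^n\to\C$ with
$\log|\C|\geq nr$ and a randomized algorithm, neither depending on $\mu$. The algorithm
receives $\Omega$ and an independent uniform $C\in\C$, queries $\mu$, and outputs
$\widetilde W^n$. Its \emph{defect} on $\mu$ is the total variation distance between
\[
 (\Omega,C,\widetilde W^n)\quad\text{and}\quad(\Omega,f(W^n,\Omega),W^n),
\]
where $W^n$ follows $\mu$ and is independent of $\Omega$.
\end{df}

A vanishing defect is the property of the generator on which the proof in \cite{M24}
rests.

\begin{thm}
\label{thm:crng}
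Let $\cP=\cP(\Pi)$ and $\kappa\geq1$. If $0<r<\uh_\kappa$, then for every $\e>0$ there
are generators of rate $r$ with running time at most $n^{\kappa+\e}$ whose defect tends
to $0$ uniformly on $\cP_n$. If $r>\uh_\kappa$, there is $\e>0$ such that, for all
generators of rate $r$ with at most $n^{\kappa+\e}$ queries, the largest defect on
$\cP_n$ tends to $1$.
\end{thm}

\begin{example}
\label{ex:binary}
Let $k=1$, with no side information, and let $\Pi$ consist of the Bernoulli
distributions with parameters $p$ and $1-p$. The model predicts each bit and is wrong
with probability $p$. For $p=0.11$ the limits are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\kappa=1$ & $\kappa=2$ & $\kappa\to\infty$\\\hline
least coding rate & $0.701$ & $0.623$ & $0.500$\\
largest generator rate & $0.168$ & $0.314$ & $0.500$
\end{tabular}
\end{center}
With the model at both ends, arithmetic coding attains $0.500$ with $n$ queries.
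\end{example}

\begin{example}
\label{ex:cutoff}
Use the sources of Example~\ref{ex:binary} as the noise of a binary additive channel.
The codebook is a set of words that may depend on $\Omega$, and the decoder queries the
noise model. The supremum of the reliable rates at query exponent $\kappa$ is
\[
 1-H_{\kappa/(\kappa+1)}(\mathrm{Bernoulli}(p))=\kappa E_0(1/\kappa),
\]
where $E_0$ is Gallager's function of the binary symmetric channel. At $\kappa=1$ this
is the cutoff rate $1-\log(1+2\sqrt{p(1-p)})$.

For achievability, take the kernel of the linear hash in Remark~\ref{rem:linear} and
decode the syndrome. For the converse, turn a channel code of rate $R$ into a source
code as follows. Share $\lceil n2^{n[1-R]}\rceil$ independent uniform words $Z_j$, and
send the first $j$ for which $Z_j-X^n$ is a codeword. Such a $j$ exists except with
probability at most $e^{-n}$. The codeword is uniform and independent of $X^n$, so the
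channel decoder applied to $Z_j$ recovers $X^n$. Theorem~\ref{thm:renyi}(b) now applies
at rate $1-R$.
\end{example}

\begin{example}
Let $k=1$, with no side information. Take the binary sources that vanish except on one
interval of $\ell=\lceil\beta\log n\rceil$ uniform bits, together with their causal
shifts. The entropy is $O(\log n)$, but Theorem~\ref{thm:general} gives the least rate
$(1-\kappa/\beta)^+$. Indeed, a schedule must grow by at least $\ell-[\kappa+\e]\log n$
on every interval of length $\ell$, and for $R\leq1$ the schedule $Rt$ has load
$O(nL+L^22^{\ell[1-R]})$.
\end{example}

\begin{rem}
\label{rem:known}
The converse in Theorem~\ref{thm:renyi} also holds for a single source known to the code
designer, if the side information selects the model. Draw $J$ models independently from
the distribution in Theorem~\ref{thm:renyi}(b). Give the decoder a uniform index in
$\{1,\ldots,J\}$, and let the source follow, and the decoder query, the model with that
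index. For some constant $c$, at most $2^{2^{cn}}$ $\e$-codes have arbitrary
deterministic encoders and a deterministic decoder program of at most $2^n$ bits. The
success probability of each is an average of $J$ independent $[0,1]$-valued variables
with means $o(1)$. For $J=\lceil2^{[c+1]n}\rceil$, Hoeffding's inequality and the union
bound give one choice of the models on which all these codes fail with probability
$1-o(1)$. The index has $O(n)$ bits.
\end{rem}

\begin{rem}
R\'enyi entropies and the cutoff rate are familiar from sequential decoding of memoryless
sources and channels. Achievability results for sources are due to Koshelev \cite{K73}
and, with side information, to Palaiyanur and Sahai \cite{PS07}. For $k=1$, the
threshold in Theorem~\ref{thm:renyi}(a) has the form of their condition for a finite
moment of computation of order $1/\kappa$. Tree hashing for several encoders appears in
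\cite{CDS06}. The lower bounds of \cite{JB67,A96,AM98} assume a tree code and a
sequential decoder, and on memoryless channels other architectures avoid them
\cite{A16}. Polar codes also reach the Shannon limits for hidden Markov models
\cite{GNS19}. We borrow from \cite{JB67,A96} the view of decoding as guessing. The new
point is that, on an invariant class, this view is forced on every code and every
decoder.

Oracle lower bounds are known for compression \cite{W04}, for the correction of
samplable errors \cite{Y14}, and for steganography with sampling access \cite{DIRR09}.
They do not concern next-symbol probabilities or give the tradeoffs above. The
distributed compressors of \cite{BZ19} are efficient, but their decoders are not.
Hash-only senders for text are studied experimentally in \cite{S26}.
\end{rem}

\section{Proof of Converse}
\label{sec:converse}

\subsection{Randomly Shifted Sources}

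Fix a code and a model $\mu\in\cP_n$. Choose times $0=t_0<t_1<\cdots<t_m=n$ and call
$(t_{j-1},t_j]$ \emph{stage} $j$. Let $A$ be a table holding an independent uniform pad
$A(u^{t_{j-1}})\in\V^{t_j-t_{j-1}}$ for every $j$ and every string $u^{t_{j-1}}$. Let
$U^n$ follow $\mu$ and let $\Xi$ be auxiliary coins, with $A,U^n,\Xi,\Omega$
independent. Form $V^n=(X_{\I}^n,Y^n)$ by adding $A(U^{t_{j-1}})$ to $U^n$ on stage $j$,
for each $j$.

Given $A$, the string $V^n$ follows a causal shift $\mu^A\in\cP_n$, and we run the code
on this model. Without conditioning on $A$, the string $V^n$ is uniform and independent
of $(U^n,\Xi,\Omega)$. Define
\[
 \imath_i(t)\equiv\log\frac{\Pr(M_i|X_i^t,\Omega)}{\Pr(M_i|\Omega)},\qquad
 a_i(t)\equiv E[\imath_i(t)]=I(X_i^t;M_i|\Omega).
\]
These quantities are computed for uniform input. Hence $a_i$ depends only on the code,
and $\imath_i$ is independent of $(U^n,\Xi)$. The pairs $(X_i^n,M_i)$ are independent
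given $\Omega$, and a likelihood ratio has mean at most $1$, so
\begin{equation}
 E[\imath(\sigma)^-]\leq E[2^{-\imath(\sigma)}]\leq1 .
 \label{eq:neg}
\end{equation}

Count the output $(\widehat X_{\I}^n,Y^n)$ as one extra, unanswered query. A query
\emph{reaches} stage $j\geq0$ if it has $V^{t_j}$ as a prefix. For $j\geq1$, put
$T_j\equiv\infty$ if no query reaches stage $j$. Otherwise, let $T_j$ be the number of
queries of length at least $t_j$ that reach stage $j-1$ but not stage $j$. A query is
counted for at most one $j$. Thus
\begin{equation}
 \text{correct decoding implies}\quad\sum_jT_j\leq T .
 \label{eq:budget}
\end{equation}

For a fixed $j$, form $A'$ from $A$ by redrawing all entries whose index has $U^{t_j}$
as a prefix. The \emph{decoupled run} gives the decoder the same input but answers its
queries from $\mu^{A'}$. A query that does not reach stage $j$ uses no redrawn entry.
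The two runs therefore make the same queries up to and including the first one that
reaches stage $j$. The suffix $V_{t_j+1}^n$ is padded by discarded entries. It is
uniform, and $(U^n,\Xi)$, $\Omega$, $A'$, $V_{t_j+1}^n$ are independent.

\begin{lem}
\label{lem:search}
Let $\sigma=(s_1,\ldots,s_k;t_j)$ be a window with all $s_i\geq t_{j-1}$. Let $\cH$ be
an event determined by $(U^n,\Xi)$ on which $U_\sigma$ is constant, and suppose that
$\Pr(U^{t_j}=u|\cH)\leq1/g$ for all $u$. Then, for every real $\gamma$ and every integer
$N\geq1$,
\[
 \Pr(T_j<N,\ \imath(\sigma)\leq\gamma\mid\cH)\leq N2^\gamma/g .
\]
\end{lem}
\begin{IEEEproof}
Condition on $\cH$. A star denotes restriction to the coordinates $(i,\tau)$ with
$s_i<\tau\leq t_j$, and $\V^*$ is the set of values on these coordinates. Since
$U^{t_{j-1}}$ is constant, $B\equiv A'(U^{t_{j-1}})$ is a fixed entry of the table. Let
$A^\circ$ be all of $A'$ except $B^*$. Then $V_\sigma$ is a function of $A^\circ$, the
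variable $V^*=U^*+B^*$ is uniform, and $U^*,V^*,A^\circ,V_{t_j+1}^n,\Omega$ are
independent.

Put $Z\equiv(\Omega,A^\circ,Y^n,M_{\I})$. It follows that $U^*$ is independent of
$(Z,V^*)$. By Bayes' rule,
\[
 \Pr(V^*=v|Z)=2^{\imath(Z,v)}/|\V^*|,
\]
where $\imath(Z,v)$ is the value of $\imath(\sigma)$ when $V^*=v$.

The decoupled run is determined by $(Z,B^*)$. Take its first $N$ queries that have length
at least $t_j$ and reach stage $j-1$, and let $\mathcal L(Z,B^*)$ be the set of their
starred parts. If $T_j<N$ in the original run, then $V^*\in\mathcal L(Z,B^*)$. Given
$Z$, the probability in question is therefore at most
\[
 \sum_{b\in\V^*}\ \sum_{v\in\mathcal L(Z,b):\ \imath(Z,v)\leq\gamma}
 \Pr(V^*=v|Z)\Pr(U^*=v-b)
 \leq|\V^*|\cdot N\cdot\frac{2^\gamma}{|\V^*|}\cdot\frac1g .
\]
\end{IEEEproof}

\begin{lem}
\label{lem:suffix}
Let $t_j<n$, $D\geq0$ and $\gamma\geq0$. With probability at most $2^{-\gamma}$, all of
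the following hold: $T_j=\infty$; the strings $\widehat X_i^n$ and $X_i^n$ differ in at
most $nD$ places; and $\imath_i(n)-\imath_i(t_j)\leq n\phi_i(t_j/n,D)-\gamma$.
\end{lem}
\begin{IEEEproof}
If $T_j=\infty$, the two runs have the same output. The output of the decoupled run is a
function of $(\Omega,A',V^{t_j},Y^n,M_{\I})$. Given these variables, each value of the
last $n-t_j$ symbols of $X_i^n$ has probability
$q_i^{-[n-t_j]}2^{\imath_i(n)-\imath_i(t_j)}$. A Hamming ball of radius $nD$ in
$\X_i^{n-t_j}$ has at most $q_i^{n-t_j}2^{-n\phi_i(t_j/n,D)}$ points. Sum over the ball.
\end{IEEEproof}

\subsection{Converse Part of Theorem~\ref{thm:general}}

Take an $\e$-code with $\e\leq1$ and error at most $p_{\mathrm e}$ on $\cP_n$. Put
$\Gamma_i\equiv[1+\e]a_i$ and $c\equiv16/\e$. The increments of $a_i$ lie in
$[0,\log q_i]$, so $\Gamma_i$ is a schedule, and $\Gamma_i(n)\leq[1+\e]\log|\M_i|$. We
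bound its load for $U^n$ following any $\mu\in\cP_n$.

First take $\gamma=[1+\e][a(\sigma)+1]\leq\Gamma(\sigma)+2$ and $g=cN2^{\Gamma(\sigma)}$
in Lemma~\ref{lem:search}. By (\ref{eq:neg}) and Markov's inequality,
$\Pr(\imath(\sigma)>\gamma)\leq1/[1+\e]\leq1-\e/2$. This event is independent of $\cH$,
and $N2^\gamma/g\leq\e/4$. Under the hypotheses of the lemma with this $g$, we thus have
\begin{equation}
 \Pr(T_j\geq N|\cH)\geq\e/4 .
 \label{eq:costly}
\end{equation}

It remains to add these costs over many windows. Group the windows according to
$t\bmod L$ and the offsets $t-s_i$. This gives at most $[L+1]^{k+1}$ families. Fix a
family $\sigma_1,\sigma_2,\ldots$ and use its end times as stage boundaries, appending
$n$ if necessary. Then $\sigma_j$ lies within stage $j$. Fix an integer $N\geq1$ and put
$g_j\equiv cN2^{\Gamma(\sigma_j)}$. Call stage $j$ \emph{hard} if
$G_{\sigma_j}(U^{t_j})\geq g_j$, and let $K_N$ be the number of hard stages.

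Being hard does not itself bound the conditional probabilities of $U^{t_j}$, so we
construct an equally likely event that does. Given $U_{\sigma_j}=\omega$, let
$\mu_\omega$ be the law of $U^{t_j}$ and let $p$ be the probability that the stage is
hard. If $p=0$, do not mark the stage. Otherwise, let $\vartheta$ be the largest value
of $\mu_\omega$ on a hard string, and let $\nu\equiv\min\{\mu_\omega,\vartheta\}$. Its
total mass satisfies $|\nu|\geq p$, because $\nu=\mu_\omega$ on hard strings. It also
satisfies $|\nu|\geq g_j\vartheta$, by the definition of the rank. When $U^{t_j}=u$,
\emph{mark} the stage with probability $p\nu(u)/[|\nu|\mu_\omega(u)]\leq1$, using a
fresh coin. Given $\omega$, the stage is marked with probability $p$. Given also that it
is marked, $U^{t_j}$ has the law $\nu/|\nu|\leq1/g_j$.

Fix an integer $b\geq1$. Call a stage \emph{active} if fewer than $b$ earlier stages are
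hard and fewer than $b$ are marked. Given $U_{\sigma_j}$, activity depends only on
earlier coins. Let $K'$ and $K''$ count the active hard stages and the active marked
stages, respectively. Then $E[K']=E[K'']$ and $K''\leq b$. Moreover, $K_N\geq b$ implies
$K'+K''\geq b$. Hence $E[K'']\geq[b/2]\Pr(K_N\geq b)$.

Let $K'''$ count the active marked stages with $T_j\geq N$. Applying (\ref{eq:costly})
to the events ``stage $j$ is active and marked, and $U_{\sigma_j}=\omega$'' gives
$E[K''']\geq[\e/4]E[K'']$. On the other hand, $K'''\leq b$ always, and $K'''\leq T/N$
under correct decoding, by (\ref{eq:budget}). Therefore
\[
 \frac{\e b}8\Pr(K_N\geq b)\leq\frac TN+bp_{\mathrm e}.
\]
With $b=\lceil z/N\rceil$, this gives, for every $z>0$,
\begin{equation}
 \Pr(NK_N\geq z)\leq\frac8\e\Bigl[p_{\mathrm e}+\frac Tz\Bigr].
 \label{eq:sum}
\end{equation}

Let $N$ range over the $O(L)$ powers of two up to $|\V|^L$. Every $y\in[0,|\V|^L]$
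satisfies $y\leq c+c\sum_NN\chi(y\geq cN)$. So the family contributes at most
$cn+c\sum_NNK_N$ to $\Lambda$. Take the union bound of (\ref{eq:sum}) over all families
and all $N$. For a constant $c'$ depending only on $\e$ and the alphabets,
\[
 \Pr\bigl(\Lambda>c'L^{k+2}[n+z]\bigr)\leq c'L^{k+2}\bigl[p_{\mathrm e}+T/z\bigr].
\]
For $p_{\mathrm e}\leq n^{-\delta}$ and $z=n^{\kappa+2\e}$, we conclude that
$\Pr(\Lambda>n^{\kappa+3\e})$ is polynomially small, uniformly in $\mu$. Since $\e$ is
arbitrary, $\ROP\subset\RIT$.\hfill\IEEEQED

\subsection{Converse Part of Theorem~\ref{thm:renyi}}

Suppose that no $\theta$ satisfies (\ref{eq:rd}). Let $\eta>0$ be a small constant,
chosen at the end, and put $c_{\cS}\equiv\oh_\kappa(\cS)-\eta$. By (\ref{eq:var1}) in
Appendix~\ref{app:renyi}, for each $\cS$ there are $P_{\cS}\in\Pi$ and a distribution
$Q_{\cS}$ such that $H_{\cS}-c_{\cS}>\kappa D(Q_{\cS}\|P_{\cS})$, where $H_{\cS}$ is
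$H(X_{\cS}|X_{\Sc},Y)$ under $Q_{\cS}$. We can thus choose $\beta_{\cS}>0$ and
$\e\in(0,\eta)$ such that
\begin{equation}
 \beta_{\cS}D(Q_{\cS}\|P_{\cS})<1,\qquad
 \beta_{\cS}[H_{\cS}-c_{\cS}]>\kappa+2\e\qquad\text{for all }\cS .
 \label{eq:beta}
\end{equation}
Put $\ell_{\cS}\equiv\lceil\beta_{\cS}\log n\rceil$. Choose types $Q'_{\cS}$ of length
$\ell_{\cS}$ that converge to $Q_{\cS}$ and vanish outside its support. We use the
standard estimates for types \cite{CK11}.

Cut time into blocks of length $L$. For each $\cS$, cut each complete block into
intervals of length $\ell_{\cS}$ and a remainder. An interval $(t-\ell_{\cS},t]$ defines
an \emph{$\cS$-window}, with $s_i=t-\ell_{\cS}$ for $i\in\cS$ and $s_i=t$ otherwise.

Assign an independent uniformly random $\cS$ to each complete block. On that block, let
$\mu$ be i.i.d.\ $P_{\cS}$, and use the corresponding intervals and remainder as stages.
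An incomplete last block is one stage, i.i.d.\ with any law from $\Pi$. The law of
$\mu^A$ is the required distribution on $\cP_n$. It does not depend on the code.

On a stage of length $\ell_{\cS}$ in a block assigned $\cS$, the string $U^n$ has type
$Q'_{\cS}$ with probability $n^{-\beta_{\cS}D(Q_{\cS}\|P_{\cS})+o(1)}\geq L^2/n$. Thin
this event with an independent coin so that its probability is exactly $L^2/n$, and then
call the stage \emph{marked}. The pair $(V^n,\Omega)$ is independent of the assignments
and the marks.

Call an $\cS$-window \emph{low} if $\imath(\sigma)\leq\ell_{\cS}c_{\cS}$. Call a block
\emph{weak} if it contains a low $\cS$-window for some $\cS$, assigned or not. Let
$\tau$ be the end of the $\lceil\eta n/L\rceil$-th weak block, or $n$ if there is none.
These notions depend only on $(V^n,\Omega)$. Put $\theta\equiv\tau/n$. Each of the next
three statements holds with probability $1-o(1)$, uniformly over $\e$-codes.

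\emph{1) If the code succeeds, then
$\imath_i(n)-\imath_i(\tau)\geq n\phi_i(\theta,D_i+\e)-\eta n$ for all $i$.}
This is trivial when $\tau=n$. Given $(V^n,\Omega)$, each weak block independently
contains a marked stage whose window is low, with probability at least $2^{-k}L^2/n$. So
when $\tau<n$, such a stage ends by time $\tau$, except with probability at most
$\exp(-2^{-k}\eta L)$.

Now condition on the assignments. Given a mark and $U_\sigma$, the remaining coordinates
of the stage are uniform on a conditional type class of size
$2^{\ell_{\cS}[H_{\cS}-o(1)]}$. The expected number of marks is at most $L^2$. By
Lemma~\ref{lem:search} with $N=T+1$ and by (\ref{eq:beta}), the probability that a query
reaches some marked stage whose window is low is at most
\[
 L^2[T+1]\max_{\cS}2^{-\ell_{\cS}[H_{\cS}-c_{\cS}-o(1)]}=o(1).
\]
Thus, apart from an event of probability $o(1)$, $\tau<n$ implies that no query has
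prefix $V^\tau$. The time $\tau$ is a stage boundary. The statement follows from
Lemma~\ref{lem:suffix} with $\gamma=\eta n$ and a union bound over $i$ and $j$.

\emph{2) For all $\cS$, $\sum_{i\in\cS}\imath_i(\tau)\geq\tau\oh_\kappa(\cS)-c\eta n$,
where $c$ depends only on the alphabets.}
Write the left side as the sum of its increments over the $\cS$-windows, the remainders,
and possibly the last block. There are $O(n/\log n)$ such pieces in $(0,n]$. By
(\ref{eq:neg}) and Markov's inequality, their negative parts total at most $\eta n$ with
probability $1-o(1)$. The $\cS$-windows in $(0,\tau]$ that are not low cover at least
$\tau-\eta n-o(n)$ positions. Hence the positive parts total at least
$c_{\cS}^+[\tau-\eta n-o(n)]$.

\emph{3) For all $i$, $\imath_i(n)\leq n[R_i+2\eta]$.}
Indeed, $\imath_i(n)=-\log\Pr(M_i|\Omega)$ exceeds $\log|\M_i|+\eta n$ with probability
at most $2^{-\eta n}$.

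When the code succeeds and all three statements hold, we obtain
\[
 \sum_{i\in\cS}R_i\geq\theta\,\oh_\kappa(\cS)+\sum_{i\in\cS}\phi_i(\theta,D_i+\e)
 -[c+3k]\eta\quad\text{for all }\cS .
\]
By compactness of $[0,1]$, continuity of $\phi_i$, and $\e<\eta$, no $\theta$ satisfies
these inequalities when $\eta$ is small enough. The success probability is therefore
$o(1)$.\hfill\IEEEQED

\subsection{Converse Part of Theorem~\ref{thm:crng}}

Decoding is obstructed by short stretches of unusually high entropy. Generation is
obstructed by stretches of unusually low entropy. A true sample contains them, but they
are hard to reconcile with a prescribed hash value.

Let $r>\uh_\kappa$. By (\ref{eq:var2}), there are $P\in\Pi$, a distribution $Q$, and
$\beta,\eta,\e>0$ with
\[
 \beta D(Q\|P)<1,\qquad\beta[r-2\eta-H(Q)]>\kappa+2\e .
\]
Use stages of length $\ell\equiv\lceil\beta\log n\rceil$, the last possibly shorter. Put
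$\gamma\equiv\ell[r-2\eta]>0$, and choose types $Q'$ of length $\ell$ converging to $Q$
within its support. Take a table $A$ of independent uniform pads, now indexed by the
output prefix. Under $\mu^A\in\cP_n$, stage $j$ of $W^n$ is $A(W^{t_{j-1}})$ plus stage
$j$ of a string $U^n$ that is i.i.d.\ $P$. As before, $W^n$ is uniform and independent
of $(U^n,\Omega)$ when $A$ is not given.

For given $\Omega$ and $c\in\C$, let $\psi(w^t)$ be the fraction of the extensions of
$w^t$ to length $n$ that hash to $c$, and let $\psi_0$ be its value at the empty string.
Say that $u\in\W^\ell$ is \emph{special at} $w^{t_{j-1}}$ if $u$ has type $Q'$ and
\[
 \psi\bigl(w^{t_{j-1}},\,u+A(w^{t_{j-1}})\bigr)\geq2^\gamma\psi(w^{t_{j-1}})>0 .
\]
Let $\mathcal E_A$ be the set of triples $(\Omega,c,w^n)$ for which either
$\psi_0>2^{-n[r-\eta]}$, or some complete stage of $w^n$, with its pad subtracted, is
special at the preceding prefix.

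Consider first $(\Omega,C,\widetilde W^n)$. The values of $\psi_0$ sum to $1$ over $c$,
so the first alternative has probability at most $2^{-\eta n}$. Reveal each entry of $A$
when a query first uses it, and finally reveal the entries along the output. At most
$T+n$ entries are revealed. Each is uniform given the past, because $(\Omega,C)$ is
independent of $A$. The value of $\psi$ at a prefix is the average of its values at the
extensions by one stage. So a fixed $u$ is special with probability at most
$2^{-\gamma}$. Averaged over $A$, the probability of $\mathcal E_A$ is at most
\[
 2^{-\eta n}+[T+n]2^{\ell H(Q')-\gamma}=o(1).
\]

Consider next $(\Omega,f(W^n,\Omega),W^n)$, and suppose that $\psi_0\leq2^{-n[r-\eta]}$.
Since $\psi(W^n)=1$, the increments of $\log\psi$ over the stages sum to at least
$n[r-\eta]$. Each is at most $\ell\log|\W|$. Hence at least $\eta n/[\ell\log|\W|]-1$
complete stages have increment at least $\gamma$. These stages are determined by
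$(W^n,\Omega)$. On each of them, independently, $U^n$ has type $Q'$ with probability
$n^{-\beta D(Q\|P)+o(1)}$. As $\beta D(Q\|P)<1$, the average probability of
$\mathcal E_A$ is $1-o(1)$.

The defect, averaged over $A$, therefore tends to $1$.\hfill\IEEEQED

\section{Code Construction}
\label{sec:code}

Cut time into blocks of length $L$, the last possibly shorter. A \emph{node} at time $t$
is the pair formed by $t$ and the part of a string from the start of the current block
up to $t$. A \emph{tree hash} with schedule $\Gamma$ gives every node at time $t$ a label
of $\lceil\Gamma(t)\rceil-\lceil\Gamma(t-1)\rceil$ bits. The labels are uniform and
$L^3$-wise independent. For example, identify the nodes with distinct elements of a
field of size $2^{\Theta(L)}$, and take the leading bits of the values of a random
polynomial of degree less than $L^3$. A label is then computed in polylogarithmic time.
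The hash of a string is the sequence of the labels of its $n$ nodes.

\emph{Lossless encoder.} Encoder $i$ sends the tree hash of $X_i^n$ with schedule
$\Gamma_i$. For each block it also sends $\lambda$ \emph{check bits}, obtained from the
last node of the block by a second polynomial. All polynomials are independent. The
message has $\Gamma_i(n)+o(n)$ bits.

\emph{Decoder.} The blocks are decoded in order by beam search, also known as the
$M$-algorithm \cite{AM84}. A \emph{pass of width $N$} starts from the accepted past. At
each time $t$ it extends every survivor by all $(x_{\I},y_t)$, where $y_t$ is the
observed side information. It deletes the extensions whose labels differ from the
received ones and keeps the $N$ most probable of the rest. The decoder makes passes with
$N=1,2,4,\ldots$ until a survivor at the end of the block matches all the check bits,
and accepts that survivor. Each pass is charged $LN$ queries, and the decoder gives up
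before the total charge exceeds $T$. For $n\leq T\leq n^{O(1)}$, the running time is
$T(\log n)^{O(1)}$.

\begin{lem}
\label{lem:decoder}
For every model and every $z>0$, the error probability of this code is at most
\[
 \Pr(\Lambda>z)+2^{k+2}Lz/T+T2^{-\lambda}.
\]
\end{lem}

\begin{rem}
\label{rem:linear}
The proof uses only the collision probabilities of pairs of strings. These are unchanged
if every label bit and check bit is an independent, uniformly random parity of the binary
representation of the symbols in the node. The lossless encoders may thus be sparse
block-diagonal matrices with $O(L)$ ones per row.
\end{rem}

\emph{Generator.} Fix $\kappa>1$ and $r,\e>0$. Let $f$ be a tree hash whose schedule has
increment $r$ at every time after the first $\lambda$ of a complete block, and increment
$0$ elsewhere. It has $nr-o(n)$ bits. The blocks are generated in order, and an
incomplete last block is sampled directly from the model.

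Consider a complete block. Count time from its start, and write $\mu$ for the model
conditioned on the past. The number $b(t)$ of label bits up to time $t$ satisfies
\begin{equation}
 b(t)=0\ \ (t\leq\lambda),\qquad b(t)\leq r[t-\lambda]+1\ \ (t>\lambda),\qquad
 b(t)-b(s)\leq r[t-s]+1\ \ (s\leq t).
 \label{eq:bits}
\end{equation}
Put $x\equiv n^{\kappa-1+\e/2}$ and $K\equiv16xL^4$. Call $u^t$ \emph{regular} if
$\mu(u^t)>0$ and
\[
 \mu(u^{s'})2^{rs'}\leq x\,\mu(u^s)2^{rs}\quad\text{for all }0\leq s\leq s'\leq t .
\]
Give $u^t$ the weight
\[
 w(u^t)\equiv\mu(u^t)2^{b(t)}
 \chi(u^t\text{ is regular and its labels up to time $t$ agree with }C).
\]
The nodes of positive weight form a tree rooted at the empty string. Give the edge from
$u$ to its parent the conductance $w(u)$. The lazy walk on this tree stays put with
probability $1/2$, and otherwise moves along an incident edge chosen in proportion to its
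conductance.

The generator runs this walk from the root for $\lceil4KL^2\rceil$ steps. If the walk
ends at depth $L$, it outputs the endpoint. Otherwise it restarts, making at most $8L^2$
attempts. If all attempts fail, or the root is isolated, the output is arbitrary. A step
takes one query and polylogarithmic time, so the total time is
$nx(\log n)^{O(1)}\leq n^{\kappa+\e}$.

Sampling by a walk on a tree of partial solutions is due to Sinclair and Jerrum
\cite{SJ89}, and has been used with language models in \cite{R25}. Here the restriction
to regular nodes gives the exact exponent.

\begin{lem}
\label{lem:generator}
If every next-symbol distribution $P$ of the model satisfies
$H_{\kappa/(\kappa-1)}(P)\geq r$, then for large $n$ this generator has defect at most
$n^{-\e/[3(\kappa-1)]}$.
\end{lem}

The two algorithms together give a computational counterpart of (\ref{eq:M}).

\begin{thm}
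\label{thm:lossy}
Let $\kappa\geq1$ and let $(X_{\I}^n,Y^n)$ be a general source. Let $W_i^n\in\W_i^n$,
with $\W_i$ a fixed finite set, be obtained from $X_i^n$ through independent test
channels with arbitrary memory. Let $r_i,R_i\geq0$, and assume the following.
\begin{itemize}
\item For every $x_i^n$, Encoder $i$ can query a model of $W_i^n$ given $X_i^n=x_i^n$,
all of whose next-symbol distributions $P$ satisfy $r_i\leq H_{\kappa/(\kappa-1)}(P)$.
\item The decoder can query a model of $(W_{\I}^n,Y^n)$, all of whose next-symbol
distributions satisfy
$\sum_{i\in\cS}[r_i+R_i]\geq H_{\kappa/(\kappa+1)}(W_{\cS}|W_{\Sc},Y)$ for all $\cS$.
\end{itemize}
Then for every $\e>0$ there are randomized codes with rates $R_i+\e$ and running time at
most $n^{\kappa+\e}$ whose decoder outputs $\widehat W_{\I}^n$ such that the total
variation distance between $(X_{\I}^n,Y^n,\widehat W_{\I}^n)$ and
$(X_{\I}^n,Y^n,W_{\I}^n)$ tends to $0$.
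\end{thm}

Reproductions computed from $(\widehat W_{\I}^n,Y^n)$ therefore meet the same distortion
constraints as those computed from $(W_{\I}^n,Y^n)$. A lossless source is the case
$W_i^n=X_i^n$, $r_i=0$.

\section{Proof of Achievability}
\label{sec:ach}

\subsection{Proof of Lemma~\ref{lem:decoder} and Theorem~\ref{thm:general}}

Fix the source string $v^n$. Let $N_t$ count the strings $u^t$ that agree with $v^n$
before the current block, have side information $y^t$, carry the same labels as $v^t$,
and satisfy $\mu(u^t)\geq\mu(v^t)$. For a candidate $u^t$, let $s_i$ be the length of the
longest common prefix of its $i$-th component and $x_i^t$. This defines a window
$\sigma$. The labels agree with probability
\[
 \prod_i2^{-[\lceil\Gamma_i(t)\rceil-\lceil\Gamma_i(s_i)\rceil]}
 \leq2^{k-\Gamma(\sigma)} .
\]
At most $G_\sigma(v^t)$ candidates have window $\sigma$. Hence
$E[\sum_tN_t\,|\,V^n]\leq2^k\Lambda$.

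Consider an ideal decoder that accepts a survivor exactly when it is correct. The true
string survives a pass whose width is at least every $N_t$ in the block. The total charge
needed is therefore at most $4L\sum_tN_t$. By Markov's inequality, the ideal decoder
gives up with probability at most $\Pr(\Lambda>z)+2^{k+2}Lz/T$. It tests at most $T$
survivors, which do not depend on the check polynomials. The probability that a wrong one
matches the check bits is at most $T2^{-\lambda}$. If none does, the actual decoder
behaves like the ideal one. This proves the lemma.

Taking $z=n^{\kappa+\e}$ and $T=\lceil n^{\kappa+2\e}\rceil$ gives polynomially small
error in time at most $n^{\kappa+3\e}$. Thus $\RIT\subset\ROP$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:renyi}}

For (a), take $\Gamma_i(t)=R_it$ and put $\rho\equiv1/\kappa\leq1$. For a window
$\sigma$, let $\cS_\tau\equiv\{i:s_i<\tau\}$, and set $\oh_\kappa(\emptyset)\equiv0$. By
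Lemma~\ref{lem:moment} in Appendix~\ref{app:renyi},
\[
 \frac1\rho\log E[G_\sigma(V^t)^\rho]\leq\sum_{\tau\leq t}\oh_\kappa(\cS_\tau)
 \leq\sum_{\tau\leq t}\sum_{i\in\cS_\tau}R_i=\Gamma(\sigma).
\]
The function $y\mapsto y^\rho$ is subadditive, so $E[\Lambda^\rho]\leq n[L+1]^k$. Hence
$\Pr(\Lambda>n^{\kappa+\e})\leq[L+1]^kn^{-\rho\e}$, and Theorem~\ref{thm:general}
applies.

For (b), if $\theta>0$, apply (a) to the first $\lfloor\theta n\rfloor$ symbols at rates
$[R_i-\phi_i(\theta,D_i)]/\theta$. If $\theta<1$, describe the remaining symbols of
$X_i^n$ by repeating a covering code of fixed length for the Hamming space. Its relative
radius and its rate can be arbitrarily close to $D_i/[1-\theta]$ and
$\Phi_i(D_i/[1-\theta])$, by the type covering lemma \cite{CK11}.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:generator} and Theorem~\ref{thm:crng}}

Fix a complete block and its past, and put $\alpha\equiv\kappa/(\kappa-1)$. Every
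next-symbol distribution has $\sum_aP(a)^\alpha\leq2^{-[\alpha-1]r}$. For $W^L$
following $\mu$ and $s<t$, successive conditioning gives
\[
 E\Bigl[\bigl(2^{r[t-s]}\mu(W^t)/\mu(W^s)\bigr)^{\alpha-1}\Bigr]\leq1 .
\]
By Markov's inequality, $W^L$ fails to be regular with probability at most
\[
 \xi\equiv L^2x^{-[\alpha-1]}=L^2n^{-1-\e/[2(\kappa-1)]}.
\]

Let $Z_t$ be the total weight at depth $t$. Over the labels, $1-\xi\leq E[Z_t]\leq1$. If
two regular nodes $u,u'$ at depth $t$ have a longest common prefix of length $s$, their
weights have covariance $\mu(u)\mu(u')[2^{b(s)}-1]$. By (\ref{eq:bits}) and regularity,
\[
 \mathrm{Var}(Z_t)\leq\sum_{\lambda<s\leq t}\ \sum_{u^s\text{ regular}}
 \mu(u^s)^22^{b(s)}\leq2xL2^{-r\lambda},
\]
which is negligible. Combine Chebyshev's inequality with Lemma~\ref{lem:subtree} in
Appendix~\ref{app:tree}. Except with negligible probability, all $Z_t$ lie in $[1/2,2]$,
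and the subtree rooted at each node $v$ has total weight at most $Kw(v)$. Assume these
properties.

Let $d(u)$ be the sum of the conductances at $u$, and let
$\Delta\equiv\sum_ud(u)=2\sum_{t=1}^LZ_t\leq4L$. The stationary law of the walk is
$d/\Delta$. For a function $g$ on the tree, let $\nabla g(v)$ be the difference between
its values at $v$ and at the parent of $v$. Apply the Cauchy--Schwarz inequality along
each path from the root $o$. This gives
\[
 \sum_ud(u)[g(u)-g(o)]^2
 \leq L\sum_{v\neq o}[\nabla g(v)]^2\sum_{u\text{ in the subtree of }v}d(u)
 \leq2KL\sum_{v\neq o}w(v)[\nabla g(v)]^2 .
\]
The Dirichlet form of the lazy walk is $\sum_{v\neq o}w(v)[\nabla g(v)]^2/[2\Delta]$. So
its spectral gap is at least $1/[4KL]$. The subtree bound at the children of $o$ gives
$d(o)/\Delta\geq1/[2K]$. A lazy reversible chain with gap $\gamma$, started at a state of
stationary mass $\pi_0$, is within $\pi_0^{-1/2}e^{-\gamma m}$ of stationarity after $m$
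steps \cite{LP17}. Each attempt thus ends within $\sqrt{2K}e^{-L}$ of the stationary
law, a negligible distance.

Under that law, depth $L$ has probability $Z_L/\Delta\geq1/[8L]$, and the conditional law
there is $w/Z_L$. Consequently, the output of the generator has the law $w/Z_L$ up to a
negligible error.

Given $\Omega$, a true sample and its hash equal $(u,c)$ with probability
$\mu(u)\chi(f(u)=c)\geq2^{-b(L)}w(u)$, where $w$ is computed with $C=c$. A uniform $C$
followed by a draw from $w/Z_L$ gives the probability $2^{-b(L)}w(u)/Z_L$. The expected
overlap of these two laws is at least $E[\min\{Z_L,1\}]$. Their expected distance is
therefore at most $E[(1-Z_L)^+]\leq\xi+\sqrt{\mathrm{Var}(Z_L)}$.

Finally, the distance between two processes is at most the sum of the expected distances
between their successive conditional laws, with expectations under either process. Take
them under the true sample, whose past is independent of $\Omega$. The defect is at most
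$n\xi$ plus a negligible term, which proves the lemma.

For Theorem~\ref{thm:crng}, apply the lemma with a rate strictly between $r$ and
$\uh_\kappa$. If $\kappa=1$, first replace $(\kappa,\e)$ by $(1+\e/2,\e/2)$, using
$H_\alpha\geq H_\infty$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:lossy}}

We compare two experiments, as in \cite{M24,YAG14}. Let $f_i$ be the hash of the
generator with parameter $r_i$, and let $\Gamma_i'$ be its schedule. If $r_i=0$, then
$f_i$ is empty and the generator samples directly. The case $\kappa=1$ is treated as
above. Let $g_i$ be an independent tree hash with schedule $[r_i+R_i]t-\Gamma_i'(t)$,
together with check bits. It has $nR_i+o(n)$ bits.

In the first experiment, $W_i^n$ is drawn from the test channel and the decoder receives
both $f_i(W_i^n)$ and $g_i(W_i^n)$. The pair acts as a tree hash with schedule
$[r_i+R_i]t$, except that rounding twice costs a further factor $2^k$ in the second term
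of Lemma~\ref{lem:decoder}. By the proof of Theorem~\ref{thm:renyi}(a), the decoder
recovers $W_{\I}^n$ with probability tending to $1$ within the stated time.

The second experiment is the code. A uniform $C_i$ is part of the shared randomness.
Encoder $i$ generates $\widetilde W_i^n$ from $C_i$ and sends $g_i(\widetilde W_i^n)$,
and the decoder uses $C_i$ in place of $f_i(W_i^n)$. Given $(X_{\I}^n,Y^n)$, the distance
between the experiments is at most the sum of the $k$ defects. It tends to $0$ by
Lemma~\ref{lem:generator}.\hfill\IEEEQED

\appendix
\subsection{R\'enyi Entropies}
\label{app:renyi}

For $\kappa\geq1$ we use the standard variational formulas
\begin{align}
 H_{\kappa/(\kappa+1)}(A|B)&=\max_Q\,[H_Q(A|B)-\kappa D(Q\|P)],\label{eq:var1}\\
 H_{\kappa/(\kappa-1)}(P)&=\min_Q\,[H(Q)+\kappa D(Q\|P)].\label{eq:var2}
\end{align}
Both follow from $\max_Q[H(Q)+E_Q\log F]=\log\sum_aF(a)$. In (\ref{eq:var1}), maximize
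first over $Q_{A|B}$ and then over $Q_B$. For $\kappa=1$, the right side of
(\ref{eq:var2}) is $\min_QE_Q[-\log P]=H_\infty(P)$.

\begin{lem}
\label{lem:moment}
Let $\mu\in\cP(\Pi)$ and $\rho=1/\kappa$. For every window $\sigma$, with
$\cS_\tau=\{i:s_i<\tau\}$,
\[
 E[G_\sigma(V^t)^\rho]\leq\prod_{\tau=1}^t2^{\rho\oh_\kappa(\cS_\tau)} .
\]
\end{lem}
\begin{IEEEproof}
Put $\alpha\equiv1/[1+\rho]$. Split a string of length $\tau\leq t$ into its coordinates
$b$ that appear in $v_\sigma$ and its other coordinates $a$. Let
$F_\tau\equiv\sum_b[\sum_a\mu(a,b)^\alpha]^{1/\alpha}$, so that $F_0=1$. As in
\cite{A96}, the bound $G_\sigma(a,b)\leq\sum_{a'}[\mu(a',b)/\mu(a,b)]^\alpha$ gives
$E[G_\sigma^\rho]\leq F_t$.

Let $(a,b)$ have length $\tau-1$, and split the next symbol in the same way as
$(a',b')$. The function $f_{a,b}(b')\equiv\sum_{a'}\mu(a',b'|a,b)^\alpha$ satisfies
$\|f_{a,b}\|_{1/\alpha}^{1/\alpha}\leq2^{\rho\oh_\kappa(\cS_\tau)}$. By Minkowski's
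inequality,
\[
 F_\tau=\sum_b\Bigl\|\sum_a\mu(a,b)^\alpha f_{a,b}\Bigr\|_{1/\alpha}^{1/\alpha}
 \leq F_{\tau-1}2^{\rho\oh_\kappa(\cS_\tau)} .
\]
\end{IEEEproof}

\subsection{Weights of Subtrees}
\label{app:tree}

\begin{lem}
\label{lem:subtree}
In one block of the generator, for every value of $C$, the following holds except with
negligible probability: the subtree rooted at each node $v$ has total weight at most
$Kw(v)$.
\end{lem}
\begin{IEEEproof}
Fix a regular node $v$ at depth $s$. For an extension $u$ of $v$ at depth $t$, put
\[
 w_v(u)\equiv\frac{\mu(u)2^{b(t)}}{2x\,\mu(v)2^{b(s)}}\,
 \chi(u\text{ is regular and its labels at times }s+1,\ldots,t\text{ agree with }C).
\]
Then $w(u)=2x\,w(v)w_v(u)$, and $w_v(u)\in[0,1]$ by regularity and (\ref{eq:bits}). Let
$S_t$ be the sum of $w_v$ over depth $t$. We have $S_s\leq1$.

Suppose first that all labels are independent. Given the labels up to depth $t$, the
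variable $S_{t+1}$ is a sum of independent $[0,1]$-valued variables with total mean at
most $S_t$. For $0<y\leq1$, it follows that
\[
 E[e^{yS_{t+1}}]\leq E[e^{(e^y-1)S_t}]\leq E[e^{(y+y^2)S_t}].
\]
Since $1/[y+y^2]\geq1/y-1$, at most $L$ iterations from $y=1/[2L]$ keep $y\leq1/L$.
Hence $E[e^{S_t/[2L]}]\leq e$, and so $E[S_t^m]\leq e[2Lm]^m$ for every positive integer
$m$.

Each term in the expansion of $S_t^m$ involves at most $mL$ labels. For $m=L^2$, the
moment bound therefore holds for $L^3$-wise independent labels as well. Markov's
inequality gives $\Pr(S_t>4L^3)\leq e\,2^{-L^2}$. There are $2^{O(L)}$ pairs $(v,t)$.
Except with negligible probability, every subtree thus has weight at most
$[L+1]\cdot2x\cdot4L^3w(v)\leq Kw(v)$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{M24} J.~Muramatsu, ``Distributed source coding using constrained-random-number
generators,'' arXiv:2401.13232, 2024.
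\bibitem{JB08} S.~Jana and R.~Blahut, ``Canonical description for multiterminal source
coding,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{M14} J.~Muramatsu, ``Channel coding and lossy source coding using a constrained
random number generator,'' arXiv:1302.0951, 2013.
\bibitem{Ar77} S.~Arimoto, ``Information measures and capacity of order $\alpha$ for
discrete memoryless channels,'' in \emph{Topics in Information Theory}. North-Holland,
1977.
\bibitem{SW73} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information
sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{MK95} S.~Miyake and F.~Kanaya, ``Coding theorems on correlated general
sources,'' \emph{IEICE Trans. Fundamentals}, vol.~E78-A, 1995.
\bibitem{K73} V.~N. Koshelev, ``Direct sequential encoding and decoding for discrete
sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{PS07} H.~Palaiyanur and A.~Sahai, ``Sequential decoding for lossless streaming
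source coding with side information,'' arXiv:cs/0703120, 2007.
\bibitem{CDS06} C.~Chang, S.~Draper, and A.~Sahai, ``Lossless coding for distributed
streaming sources,'' arXiv:cs/0610144, 2006.
\bibitem{JB67} I.~M. Jacobs and E.~R. Berlekamp, ``A lower bound to the distribution of
computation for sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, 1967.
\bibitem{A96} E.~Ar{\i}kan, ``An inequality on guessing and its application to
sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{AM98} E.~Ar{\i}kan and N.~Merhav, ``Joint source-channel coding and guessing
with application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{A16} E.~Ar{\i}kan, ``On the origin of polar coding,'' arXiv:1511.04838, 2015.
\bibitem{GNS19} V.~Guruswami, P.~Nakkiran, and M.~Sudan, ``Algorithmic polarization for
hidden Markov models,'' in \emph{Proc. ITCS}, 2019.
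\bibitem{W04} H.~Wee, ``On pseudoentropy versus compressibility,'' in \emph{Proc. IEEE
Conf. Computational Complexity}, 2004.
\bibitem{Y14} K.~Yasunaga, ``Correction of samplable additive errors,'' in \emph{Proc.
IEEE ISIT}, 2014.
\bibitem{DIRR09} N.~Dedi\'c, G.~Itkis, L.~Reyzin, and S.~Russell, ``Upper and lower
bounds on black-box steganography,'' \emph{J. Cryptology}, vol.~22, 2009.
\bibitem{BZ19} B.~Bauwens and M.~Zimand, ``Universal almost optimal compression and
Slepian-Wolf coding in probabilistic polynomial time,'' arXiv:1911.04268, 2019.
\bibitem{S26} M.~Samoilenko, ``How far does a hash-only sender go? A pre-registered map
of sender memory versus bits for short text messages,'' arXiv:2611.09848, 2026.
\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems
for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{AM84} J.~B. Anderson and S.~Mohan, ``Sequential coding algorithms: A survey and
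cost analysis,'' \emph{IEEE Trans. Commun.}, vol.~32, 1984.
\bibitem{SJ89} A.~Sinclair and M.~Jerrum, ``Approximate counting, uniform generation and
rapidly mixing Markov chains,'' \emph{Inform. and Comput.}, vol.~82, 1989.
\bibitem{R25} D.~Rohatgi \emph{et al.}, ``Taming imperfect process verifiers: A sampling
perspective on backtracking,'' preprint, 2025.
\bibitem{LP17} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd ed.
American Mathematical Society, 2017.
\bibitem{YAG14} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via
output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\end{thebibliography}
\end{document}
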